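# Software with memory: Deciding whether a finite Markov chain has an emergent level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A macroscopic process is informationally closed when microscopic data do not improve the prediction of its future. For coarse-grainings that read only the present state, closure is tied to lumpability. A coarse-graining may, however, read the entire past, and then it is not clear that any finite computation can tell whether a system has a non-trivial closed level. Here we settle this question for exact closure and for stationary, irreducible, aperiodic Markov chains with $n$ states. We show that closed levels are governed by certain overlapping covers of the state space, and that their entropy rates are dense in a finite union of intervals. If a non-trivial closed level exists, then one exists with $2^{O(n)}$ causal states, and for some chains $2^{\Omega(n)}$ are necessary. For rational transition probabilities, deciding existence is EXPTIME-complete, even among strictly positive chains with no non-trivial strongly lumpable partition. This form of emergence is therefore decidable, but provably not in polynomial time.

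## I. Introduction

Many complex systems have macroscopic descriptions that can be predicted and simulated without reference to their microscopic parts. Information closure makes this precise [1–3]. Rosas *et al.* [1] showed that it coincides with a notion of causal closure, and proposed to regard closed macroscopic processes as software running on microscopic hardware. They also connected closure with strong lumpability [4], which suggests searching for such software among the partitions of a finite state space.

The coarse-grainings defined in Ref. [1] are more general than partitions, since they may depend on the whole microscopic past. The necessity of lumpability is proved there only for *spatial* coarse-grainings, which depend on the present state alone. This leaves a basic question: *given a complete description of a finite system, can one tell whether it runs any software at all?* There are uncountably many candidates, with no bound on their memory, so even decidability is in doubt.

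Here we answer this question for exact closure in irreducible, aperiodic, finite Markov chains. Memory creates levels that lumpability cannot detect, already with three states. Nonetheless, every closed level leaves a finite combinatorial trace, and from such a trace one can rebuild a closed level with finite memory. For rational transition matrices this gives an exponential-time algorithm, and we prove that the problem is complete for exponential time.

Section II fixes the question, and Section III explains the results informally. Section IV works through three case studies, and Section V discusses implications and earlier work. Formal statements and proofs are in the Appendix.

## II. Preliminaries

### A. Closed and emergent levels

Let $\mathbf X$ be a stationary, irreducible, aperiodic Markov chain on $n$ states. A *level* is a discrete-valued process $Z_t=g(X_{\le t})$, where $X_{\le t}=(\dots,X_{t-1},X_t)$. It is *closed* if its future is independent of the past of $\mathbf X$ given its own past.

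Two kinds of level are always closed: constant ones, and those from whose past $\mathbf X$ can be recovered. We call every other closed level *emergent*.

### B. Two measures of a level

The entropy rate $h(\mathbf Z)$ measures how much of the microscopic randomness a level retains per step. The number of causal states of its $\epsilon$-machine [5] measures how many situations it must distinguish in order to predict itself.

The restriction to Markov chains is mild. Suppose that a finite-alphabet process has a finite, irreducible, aperiodic $\epsilon$-machine. Its current symbol and causal state together form a chain of the above kind, which has exactly the same levels.

## III. A finite approach to emergence with memory

### A. From partitions to covers

An observer of a closed level knows that the microscopic state lies in some set $K$. Closure requires all states in $K$ to give the same law to the next macroscopic symbol. Their rows in the transition matrix must therefore be divisible into groups with matching probabilities. We call such a grouping a *move*. Each outcome of a move leaves the observer with a new set.

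For a lumpable partition these sets are the blocks. With memory they may overlap, since the same microscopic state can mean different things after different histories. Overlap brings a further requirement: two observers who start with different sets must be able to reach agreement while reading the same trajectory. Families of sets with these properties are called *closed covers* (Definition 3).

Every closed level produces a closed cover (Proposition 1). Conversely, a closed cover can be turned into a closed level, by using rare patterns in the level's own output to erase its initial condition (Lemma 3).

### B. The scales at which closure occurs

Without closure, Sinai's factor theorem provides levels of every entropy rate between $0$ and $h(\mathbf X)$ [6]. Closed levels are more constrained. Each maximal closed cover determines an interval, or *band*, whose endpoints solve linear programmes. The entropy rates of closed levels lie in these finitely many bands and are dense in them (Theorem 1).

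### C. The cost of finding software

Closed covers give a finite test for emergence. They also show that infinite memory is never needed: if an emergent level exists, there is one that is a finite Markov chain with $2^{O(n)}$ causal states (Theorem 2).

Exponential cost is unavoidable in both respects. A set of possible states can store the position of a game, and a move can encode a player's reply. In this way, deciding whether a rational chain has an emergent level becomes EXPTIME-complete, and some chains have only exponentially large emergent levels (Theorem 3).

## IV. Case studies

### A. A three-state latch

Consider the chain on $\{a,b,c\}$ with

$$
P=\frac1{10}\begin{pmatrix}1&3&6\\1&4&5\\3&2&5\end{pmatrix}.
$$

Its rows differ, so it is its own $\epsilon$-machine. No two states can be strongly lumped, because $P(a,c)\ne P(b,c)$, $P(b,a)\neq P(c,a)$ and $P(a,b)\ne P(c,b)$.

Now let $Z_t$ be a bit that is set to $0$ by $a$, set to $1$ by $c$, and flipped by $b$.

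- If $Z_t=0$, then $X_t\in\{a,b\}$. The bit stays at $0$ exactly when $X_{t+1}=a$, which has probability $1/10$ from either state.
- If $Z_t=1$, then $X_t\in\{b,c\}$. The bit stays at $1$ exactly when $X_{t+1}=c$, which has probability $1/2$ from either state.

Thus $\mathbf Z$ is closed, with cover $\{\{a,b\},\{b,c\}\}$. It is emergent, as $h(\mathbf Z)\approx0.81$ bits and $h(\mathbf X)\approx1.41$ bits.

Adding the singletons to this cover gives a band containing $[h(\mathbf Z),h(\mathbf X)]$. There is also a gap. The three rows have no common subset sum in $(0,1)$, so an observer who ignores one step can never learn anything again. A non-constant closed level therefore has at least two outcomes at every step, with probabilities that are multiples of $1/10$. Its entropy rate must exceed $0.46$ bits.

### B. Hardware without software

Suppose that $P$ is strictly positive and that no two rows share a subset sum in $(0,1)$. Any set with two or more states then admits only the one-outcome move, which leads to the whole state space. By Proposition 1 there is no emergent level, whatever memory is allowed. This applies to Lebesgue-almost every transition matrix.

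### C. Software larger than its hardware

The proof of Theorem 3 builds a chain with $O(k)$ states, some of which stand for statements of the form "position $i$ of a shift register holds bit $x$", for $i\le k$. A microscopic state carries at most one such statement, while the observer's set carries a whole $k$-bit word. This chain has emergent levels, but each of them must tell all the words apart, and so needs at least $2^k$ causal states.

## V. Discussion

### A. Implications for functional architecture

Ref. [1] proposes the lattice of strongly lumpable coarse-grainings of the $\epsilon$-machine as a map of a system's computations. In the latch this lattice has only its two trivial elements, although an emergent level exists. That level is not computationally closed, since its causal state is not a function of $X_t$.

Theorem 3 limits any attempt to extend this map to levels with memory. By the time hierarchy theorem, no polynomial-time algorithm detects their existence from a rational transition matrix. Unless $\mathrm{NP}=\mathrm{EXPTIME}$, their existence cannot even be characterised by short, efficiently checkable certificates, such as partitions.

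### B. Related literature and future work

The relation between closure and lumpability for spatial coarse-grainings is developed in Refs. [1, 3, 7]. The coarsest lumpable refinement of a given partition can be found in polynomial time [8]. Barnett and Seth [2] search for closed levels by optimisation, with an explicit treatment of linear systems. To our knowledge, the existence problem over all history-dependent coarse-grainings has not been treated before.

In probability theory, closure is known as immersion of filtrations (see, e.g., Ref. [9]). The closest work in ergodic theory is the classification of one-sided Markov chains up to isomorphism by Ashley, Marcus and Tuncel [10], continued by Rubshtein [11]. Their maps preserve entropy, and the canonical level in Lemma 5 follows their ideas. The main work here concerns levels that discard entropy.

Several tools are borrowed. Overlapping set systems appear in the theory of deterministic machines [12], and sets of possible states are standard in games of incomplete information [13]. Our connected families are end components of a Markov decision process [14], and our flows are its occupation measures [15]. Obtaining synchronisation by adding memory goes back to Adler, Goodwyn and Weiss [16], and Lemma 2 is a form of coupling from the past [17]. The hardness proof starts from existential pebble games [18, 19].

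Our results concern exact closure, and the hard instances use probabilities with polynomially many bits. Approximate closure, and hardness at low precision, remain open. We also do not determine which individual points of a band are attained.

### C. Final remarks

For finite mixing chains, allowing memory replaces partitions by covers. The search for emergent levels remains finite, but its natural state space consists of sets of microscopic states, and in the worst case that exponential growth cannot be avoided.

## Appendix: The theory of closed covers

### 1. Scenario and basic assumptions

Throughout, $\mathbf X=(X_t)_{t\in\mathbb Z}$ is a stationary, irreducible, aperiodic Markov chain on a set $S$ of $n\ge2$ states, with transition matrix $P$ and stationary law $\pi$. We write $N(a)=\{b:P(a,b)>0\}$ and $P(a,A)=\sum_{b\in A}P(a,b)$. A *path* is a finite sequence with $a_{i+1}\in N(a_i)$. Statements about random variables hold almost surely.

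A level is a process $Z_t=g(X_{\le t})$, where $g$ is measurable and takes countably many values. Its entropy rate is $h(\mathbf Z)=H(Z_1\mid Z_{\le0})$.

**Definition 1 (Emergent level).** A level is *closed* if $I(X_{\le t};Z_{t+1},\dots,Z_{t+L}\mid Z_{\le t})=0$ for all $L$. It is *equivalent to* $\mathbf X$ if $X_t$ is a function of $Z_{\le t}$. It is *emergent* if it is closed, non-constant, and not equivalent to $\mathbf X$.

If $h(\mathbf Z)=0$, then $Z_0$ is a function of $X_{\le -t}$ for every $t$, so it is constant by tail triviality. If $\mathbf Z$ is equivalent to $\mathbf X$, the two processes generate the same filtration and have the same entropy rate. In particular, a closed level with $0<h(\mathbf Z)<h(\mathbf X)$ is emergent.

The causal state $E_t$ of $\mathbf Z$ is the conditional law of its future given its past. It determines $p_t(z)=\mathbb P(Z_{t+1}=z\mid Z_{\le t})$, and $E_{t+1}$ is a function of $(E_t,Z_{t+1})$ [5].

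### 2. Moves and closed covers

**Definition 2 (Move).** A *move* $m$ at a non-empty set $K\subseteq S$ consists of a strictly positive probability vector $q$ on outcomes $\{1,\dots,k\}$, maps $\varphi_a:N(a)\to\{1,\dots,k\}$ for $a\in K$, and *successors* $K_1,\dots,K_k\subseteq S$, such that

$$
P\big(a,\varphi_a^{-1}(z)\big)=q(z),\qquad \varphi_a^{-1}(z)\subseteq K_z\qquad\text{for all }a\in K\text{ and all }z. \tag{1}
$$

Its entropy is $H(m)=H(q)$. It is *trivial* if $k=1$, and *informative* otherwise. It is *lossy at* $a$ if $k<|N(a)|$.

Each $\varphi_a$ is onto. Moreover $H(m)\le H(P(a,\cdot))$, with strict inequality exactly when $m$ is lossy at $a$.

Let $\mathcal K$ be a non-empty family of non-empty subsets of $S$. A *move of* $\mathcal K$ is a move at a member of $\mathcal K$ whose successors all lie in $\mathcal K$. A *pair* is $(a,K)$ with $a\in K\in\mathcal K$. A *step* leads from $(a,K)$ to $(b,K_{\varphi_a(b)})$, for some $b\in N(a)$ and some move of $\mathcal K$ at $K$.

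**Definition 3 (Closed cover).** The family $\mathcal K$ is *connected* if every member has a move of $\mathcal K$, and the arrows $K\to K_z$ of these moves form a strongly connected graph. It is a *closed cover* if, in addition, any two pairs $(a,K)$ and $(a,K')$ can be brought to the same pair by steps along a common path.

By irreducibility, the members of a connected family cover $S$. Since the maps $\varphi_a$ are onto, any sequence of arrows from $K$ can be followed by steps from any $a\in K$.

**Lemma 1.** *Maximal connected families are pairwise disjoint. A connected family that contains a closed cover is a closed cover.*

*Proof.* The union of two connected families with a common member is connected, which gives the first claim.

For the second, let $\mathcal K\subseteq\mathcal K'$, where $\mathcal K$ is a closed cover and $\mathcal K'$ is connected. Take two pairs of $\mathcal K'$ with the same state. Steer the first into $\mathcal K$, while the second follows the same path using arbitrary moves. Then steer the second into $\mathcal K$, while the first uses moves of $\mathcal K$. Finally, merge them within $\mathcal K$. ∎

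Thus there are at most $2^n$ maximal closed covers, and each is a maximal connected family.

**Definition 4 (Band).** A *flow* on a connected family $\mathcal K$ is a probability vector $x$ on its moves such that, for every $K\in\mathcal K$,

$$
\sum_{m\text{ at }K}x(m)=\sum_m x(m)\sum_{z:\,K_z(m)=K}q_m(z).
$$

Its *value* is $\sum_m x(m)H(m)$. The values of all flows form a compact interval $\mathcal B(\mathcal K)$, the *band* of $\mathcal K$.

### 3. From levels to covers

**Proposition 1.** *Every closed level $\mathbf Z$ determines a closed cover $\mathcal K_Z$ with $h(\mathbf Z)\in\mathcal B(\mathcal K_Z)$, and $\mathbf Z$ has at least $|\mathcal K_Z|$ causal states. If $\mathbf Z$ is emergent, then $\mathcal K_Z$ has an informative move and a member with at least two states.*

*Proof.* Put

$$
K^t=\{a:\mathbb P(X_t=a\mid E_t)>0\},
$$

and let $\mathcal K_Z$ consist of the values that $K^0$ takes with positive probability. Then $X_t\in K^t$. Since $K^t$ is a function of $E_t$, the bound on causal states follows. Also, $K^{t+1}=K^t_{Z_{t+1}}$ for sets $K^t_z$ determined by $E_t$ and $z$.

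For $b\in N(X_t)$, let $\Phi_t(b)$ be the value of $g$ on the past $X_{\le t}$ extended by $b$. Closure and the Markov property give

$$
P\big(X_t,\Phi_t^{-1}(z)\big)=p_t(z).
$$

Every $b\in N(X_t)$ has positive conditional probability and $X_{t+1}\in K^{t+1}$, so also $\Phi_t^{-1}(z)\subseteq K^t_z$.

The variable $(X_t,\Phi_t)$ takes countably many values. Hence each value $(a,\varphi)$ that has positive probability given $E_t$ satisfies (1), with $q=p_t$ and successors $K_z^t$. For every $a\in K^t$, choose the first such $\varphi$ in a fixed enumeration. After renumbering the outcomes of positive probability, this gives a move $m_t$ of $\mathcal K_Z$ that is a function of $E_t$. Replacing its map $\varphi_{X_t}$ by $\Phi_t$ also gives a move of $\mathcal K_Z$. Therefore $(X_t,K^t)\to(X_{t+1},K^{t+1})$ is a step.

By ergodicity, $K^t$ visits every member infinitely often, so $\mathcal K_Z$ is connected. By stationarity, the law of $m_0$ is a flow. Its value is $\mathbb E\,H(p_0)=h(\mathbf Z)$.

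To merge two pairs, let $a\in K\cap K'$. The events $A=\{X_0=a,K^0=K\}$ and $A'=\{X_0=a,K^0=K'\}$ have positive probability and depend only on $X_{\le0}$. By the Markov property, there are copies of $\mathbf X$ with laws $\mathbb P(\cdot\mid A)$ and $\mathbb P(\cdot\mid A')$ that agree at all times $t\ge0$. By martingale convergence and stationarity, there are functions $F_j$ with

$$
\eta_j=\mathbb P\big(K^j\neq F_j(X_0,\dots,X_j)\big)\longrightarrow0 .
$$

The two copies have different $K^j$ with probability at most $\eta_j/\mathbb P(A)+\eta_j/\mathbb P(A')$. This is below $1$ for large $j$, so some realisation merges the two pairs.

Finally, an emergent level has $h(\mathbf Z)>0$, which requires an informative move. If all members were singletons, $X_t$ would be a function of $E_t$. ∎

The same construction gives

$$
h(\mathbf X)-h(\mathbf Z)=\mathbb E\big[H(P(X_0,\cdot))-H(m_0)\big]\ge0 . \tag{2}
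$$

### 4. From covers to levels

**Definition 5 (Controller).** A *controller* has finitely many states $u$. Each has a set $K(u)$, a move $m(u)$ at $K(u)$, and next states $\delta(u,z)$ whose sets are the successors $K_z$. When the chain passes from $a\in K(u)$ to $b$, the controller outputs the *letter* $(u,z)$ with $z=\varphi_a(b)$, and goes to $\delta(u,z)$. It is *synchronising* if some path $a_0,\dots,a_j$, with $j\ge0$, takes all $u$ with $a_0\in K(u)$ to the same state.

**Lemma 2.** *A synchronising controller with $M$ states defines a closed level that is a finite Markov chain with at most $M$ causal states. Its entropy rate is $\mathbb E\,H(m(U_0))$, where $U_t$ is the state of the controller.*

*Proof.* The sets $K(u)$ cover $S$ by irreducibility, and the synchronising path occurs arbitrarily far in the past. Start the controller at such an occurrence, in any state whose set contains $a_0$. After the occurrence ends, the run does not depend on this choice, and it agrees with runs started at earlier occurrences. This defines $U_t$ as a stationary function of $X_{\le t}$, with $X_t\in K(U_t)$.

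Let $Z_t$ be the letter output on arrival at time $t$, so that $U_t=\delta(Z_t)$. By (1),

$$
\mathbb P\big(Z_{t+1}=(u,z)\mid X_{\le t}\big)=\mathbf 1\{U_t=u\}\,q_{m(u)}(z).
$$

Iterating, the law of the future of $\mathbf Z$ given $X_{\le t}$ depends only on $U_t$. All claims follow. ∎

The difficulty is to obtain synchronisation. Copies of a controller that start in different states see different outputs, and they have no shared clock or external randomness.

Fix a closed cover $\mathcal K$. Two pairs can be merged in at most $n|\mathcal K|^2$ steps, since a shortest merger repeats no triple $(a,K,K')$. Merging successively, we find for each $a\in S$ a single path from $a$ along which all pairs $(a,K)$ are brought to one pair. The moves and outcomes used from $K$ form its *script* for $a$. Let all scripts have length between $1$ and $\ell$. One can take $\ell=n|\mathcal K|^3$, but any choice of scripts will do below.

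**Lemma 3 (Synchronisation).** *Let $C$ be a controller with $M$ states whose sets are exactly the members of the closed cover $\mathcal K$. Suppose that $C$ has no cycle of trivial moves. Whenever*

$$
(L+\ell)\,M\,(1-1/n)^{\lfloor L/M\rfloor}<1, \tag{3}
$$

*there is a synchronising controller $C_L$ with at most $M^2L+|\mathcal K|\ell$ states. As $L\to\infty$, every limit point of the entropy rates of $C_L$ has the form $\sum_u\nu(u)H(m(u))$, where $\nu$ is stationary for the chain that moves from $u$ to $\delta(u,z)$ with probability $q_{m(u)}(z)$.*

*Proof.* The *trace* of $u$ along a path starting in $K(u)$ is the word of letters that $C$ outputs. Any $M$ consecutive moves include an informative one. A trace of length $L$ therefore contains at least $\lfloor L/M\rfloor$ informative moves.

*Choosing a marker.* Put $J=L+\ell$. We claim that there is a path $x_{-J},\dots,x_L$ such that no trace along $x_0,\dots,x_L$ is also a trace along $x_{-s},\dots,x_{L-s}$ with $1\le s\le J$.

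Draw the path from any starting state, choosing each $x_j$ uniformly in $N(x_{j-1})$. Equal traces start from the same controller state, so fix $u$ and $s$. The $j$-th outcome of the earlier trace is determined before $x_j$ is drawn. If the $j$-th move of the later trace is informative, its outcome takes that prescribed value with conditional probability at most $1-1/n$. The traces thus agree with probability at most $(1-1/n)^{\lfloor L/M\rfloor}$. A union bound and (3) prove the claim.

Call the traces along $x_0,\dots,x_L$ *triggers*. There are at most $M$ of them.

*The new controller.* In normal mode, $C_L$ imitates $C$ and records its letters. When the record ends in a trigger, the current set contains $x_L$, and $C_L$ *fires*: it starts that set's script for $x_L$. If the script finishes, or an outcome departs from it, $C_L$ returns to normal mode. It does so with an empty record, in a fixed state of $C$ that has the current set.

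It suffices to store the longest suffix of the record that is a proper prefix of a trigger. This gives at most $M\cdot ML$ normal states and $|\mathcal K|\ell$ script states.

*Synchronisation.* Run $C_L$ along $x_{-J},\dots,x_L$ from any admissible state. Firing at a time $t\in[-\ell,L-1]$ would exhibit a trigger as a trace along $x_{t-L},\dots,x_t$, which is excluded. Any script begun earlier has ended by time $0$. The controller is therefore in normal mode from time $0$, and it fires exactly at time $L$.

Now continue along the merging path from $x_L$. All runs complete their scripts together, in the same set and with empty records. Hence they end in the same state.

*Entropy.* Let $\rho<1$ be the largest outcome probability in an informative move of $C$. In the stationary run of $C_L$, firing at a given time has probability at most $M\rho^{\lfloor L/M\rfloor}$. The probability of being in a script is at most $\ell$ times this, and so tends to $0$.

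Let $\nu_L(u)$ be the probability of being in normal mode at $u$. Up to $o(1)$, the vector $\nu_L$ has mass one and satisfies the stationarity equations of $C$, and the entropy rate is $\sum_u\nu_L(u)H(m(u))$. Passing to a convergent subsequence completes the proof. ∎

### 5. The entropy rates of closed levels

**Theorem 1.** *For a stationary, irreducible, aperiodic chain on $n$ states, the closure of the set of entropy rates of closed levels is the union of the bands of its at most $2^n$ maximal closed covers. The same holds if only levels that are finite Markov chains are allowed.*

*Proof.* One inclusion is Proposition 1, since a flow on a cover is also a flow on any larger cover. For the other, the constant level has rate $0$. It remains to approximate any $h>0$ in the band $[h_-,h_+]$ of a closed cover $\mathcal K$.

Each endpoint is attained at a vertex of the polytope of flows. Suppose that a vertex uses moves at $j$ sets. On its support, the constraints are $j$ balance equations, one of them redundant, and normalisation. The vertex therefore uses exactly one move at each of these sets. Being extreme, it is supported on a single recurrent class. At every other set, choose a move with a successor closer to that class.

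This gives rules $R_-$ and $R_+$, each assigning one move to every member and having a single recurrent class. From any start, the expected total entropy of $T$ moves under $R_\pm$ is $Th_\pm+O(1)$.

Let $C$ store the current set and a clock, and alternate $T_-$ moves of $R_-$ with $T_+$ moves of $R_+$. Every stationary law of $C$ has mean entropy

$$
\frac{T_-h_-+T_+h_++O(1)}{T_-+T_+}.
$$

Given $0<\eta<h$, choose $T_\pm$ so that all these means are within $\eta$ of $h$. Then $C$ has no cycle of trivial moves, since such a cycle would carry a stationary law of mean entropy $0$. Lemmas 2 and 3 now give a closed, finite Markov level with rate within $2\eta$ of $h$. ∎

### 6. Deciding emergence

By Theorem 1 and Eq. (2), all bands lie in $[0,h(\mathbf X)]$. We first test whether a band meets the interior of this interval, without having to compare logarithms.

**Lemma 4.** *Let $\mathcal K$ be a closed cover, and let $\mathcal D$ be any terminal strongly connected component of its graph of steps. Then $\mathcal B(\mathcal K)$ meets $(0,h(\mathbf X))$ if and only if $\mathcal K$ has an informative move and, for some $(a,K)\in\mathcal D$, a move at $K$ that is lossy at $a$.*

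*Proof.* From $(a,K)$, choose a move of $\mathcal K$ at $K$ uniformly, and choose $b$ according to $P(a,\cdot)$. This defines an irreducible chain on $\mathcal D$. Its stationary law has first marginal $\pi$. By (1), the second coordinate is itself an irreducible Markov chain on $\mathcal K$. The stationary law of the chosen move is therefore a flow $x$ of full support.

The value of $x$ is positive exactly when some move is informative. As in Eq. (2), it is below $h(\mathbf X)$ exactly when the stated lossy move exists.

For any flow $x'$ and small $\eta>0$, the vector $x+\eta(x-x')$ is a flow. Hence, if the value of $x$ is $0$ or $h(\mathbf X)$, every flow has that value. ∎

Emergent levels may also retain the full entropy rate. To handle them, call an equivalence relation on $S$ *balanced* if $a\sim a'$ implies that there is a bijection $\psi:N(a)\to N(a')$ with

$$
P(a',\psi(b))=P(a,b),\qquad \psi(b)\sim b .
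$$

Composing bijections shows that there is a coarsest balanced equivalence. Write $[a]$ for its classes, and define

$$
Y_t=\big(P(X_{t-1},X_t),\,[X_t]\big).
$$

The law of $Y_{t+1}$ given $X_{\le t}$ depends only on $[X_t]$. Thus $\mathbf Y$ is a closed, finite Markov level with at most $n$ causal states.

**Lemma 5.** *Suppose that no band of a closed cover meets $(0,h(\mathbf X))$. Then an emergent level exists if and only if $\mathbf Y$ is emergent. The latter can be decided by a reachability search on subsets of $S$.*

*Proof.* Under the hypothesis, every non-constant closed level has rate $h(\mathbf X)$. If $\mathbf Y$ were constant, all non-zero entries of $P$ would be equal. Then $\{S\}$ would be a closed cover with band $[0,h(\mathbf X)]$, contrary to the hypothesis. So $\mathbf Y$ is non-constant and $h(\mathbf Y)=h(\mathbf X)$.

Let $\mathbf Z$ be emergent, and use the notation of Proposition 1. By Eq. (2), $m_t$ is not lossy at $X_t$. Hence $\Phi_t$ is injective, and

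$$
P(X_t,X_{t+1})=p_t(Z_{t+1}).
$$

Each $a\in K^t$ has positive probability given $E_t$, so all the maps $\varphi_a$ of $m_t$ are bijections. For $a,a'\in K^t$, the bijection $\varphi_{a'}^{-1}\varphi_a$ preserves probabilities, and it matches states that lie in a common member of $\mathcal K_Z$. Lying in a common member therefore generates a balanced equivalence. It follows that $K^t$ is contained in one class, so $E_t$ determines $[X_t]$.

Thus $Y_t$ is a function of $Z_{\le t}$. Since $\mathbf Z$ is not equivalent to $\mathbf X$, neither is $\mathbf Y$, and so $\mathbf Y$ is emergent.

For the test, $h(\mathbf Y)=h(\mathbf X)$ implies that $X_{t+1}$ is a function of $(X_t,Y_{t+1})$. A word of $\mathbf Y$ has the same probability from all states of a class. When this probability is positive, the word therefore defines a map from that class to $S$.

If one such map is constant, then the class followed by the word occurs in the past, and $\mathbf Y$ is equivalent to $\mathbf X$. Suppose that none is constant. Given $([X_{-j}],Y_{-j+1},\dots,Y_0)$, the law of $X_{-j}$ is $\pi$ conditioned on its class. No value of $X_0$ then has conditional probability above $1-\min_a\pi(a)$. Letting $j\to\infty$ shows that $X_0$ is not a function of $Y_{\le0}$.

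It is thus enough to test whether some word takes a class to a singleton. ∎

**Theorem 2.** *If a stationary, irreducible, aperiodic chain on $n$ states has an emergent level, then it has one that is a finite Markov chain with $2^{O(n)}$ causal states. For rational $P$, existence can be decided in time $2^{O(n^2\log n)}$ times a polynomial in the input length.*

*Proof.* If no band of a closed cover meets $(0,h(\mathbf X))$, Lemma 5 supplies the level. Otherwise, take a closed cover $\mathcal K$ whose band does.

Let $C$ have one state for each member, so that $M\le2^n$. It plays an informative move at one set, and at every other set it plays a move with a successor closer to that one. It has no cycle of trivial moves.

By Lemma 4, every pair can be steered to a pair $(a,K)$ that has a move lossy at $a$. Extend the scripts, after they have merged, by such a route and that move. Then $\ell=2^{O(n)}$, and (3) holds for some $L=O(n^2M)$ with $L\geq M$. The controller $C_L$ has $2^{O(n)}$ states.

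Its synchronising path has positive probability. Along that path it plays an informative move, and also a move that is lossy at the current state of the chain. The level of Lemma 2 therefore satisfies $0<h(\mathbf Z)<h(\mathbf X)$, and is emergent.

For the algorithm, list all $2^{O(n^2\log n)}$ moves. Repeatedly delete every move that has a successor outside the strongly connected component of its own set. No move of a connected family is ever deleted, so the components that retain moves are the maximal connected families. Test the merging condition by reachability on triples $(a,K,K')$, and apply Lemma 4 to each closed cover found. If none passes, find the coarsest balanced equivalence by enumerating partitions, and apply Lemma 5. ∎

### 7. Games inside a transition matrix

The lower bounds come from simulating the following kind of game.

**Definition 6 (Request game).** A *request game* consists of a finite set $V$, some two-element subsets called *conflicts*, an integer $d\ge3$, and finitely many *requests*. Each request $r$ has a partial map $f_r$ from $V$ to $V$ and a list $v_{r,1},\dots,v_{r,d}\in V$, with repetitions allowed.

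A *winning family* $\mathcal W$ is a non-empty, downward closed family of conflict-free subsets of $V$ such that, for every $A\in\mathcal W$ and every $r$,

$$
f_r(A)\cup\{v_{r,j}\}\in\mathcal W\quad\text{for some }j .
$$

A set is *inert* if it and all its images under compositions of the maps $f_r$ are conflict-free. We require the entries of each list to form an inert set.

**Proposition 2.** *From a request game one can construct, in polynomial time, a strictly positive rational matrix $P$ with distinct rows and no non-trivial strongly lumpable partition, such that:*

1. *If there is a winning family, there is a closed level with $0<h(\mathbf Z)<h(\mathbf X)$.*
2. *If $\mathbf Z$ is an emergent level, there is a winning family with at most $|\mathcal K_Z|$ maximal members.*
3. *If $d$ and the numbers of requests and conflicts are bounded, then $n=O(|V|)$.*

*Proof.* **Tokens and labels.** The *tokens* are $T=V\cup\{\kappa,\chi,\circ,\bot\}$. The token $\chi$ will choose replies, $\kappa$ will renew $\chi$, $\circ$ is a blank, and $\bot$ will punish conflicts. Tokens in $V\cup\{\kappa\}$ are called *standard*. For $\tau\in T\setminus\{\chi\}$, put $B_\tau=\{\tau\}$, except that $B_\kappa=\{\kappa,\chi\}$. These sets partition $T$.

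There are two *labels* $r^+,r^-$ for each request, one test label for each conflict $(v_1,v_2)$ (ordered arbitrarily), and one restart label $\tau^*$ for each $\tau\ne\chi$. Number the requests, conflicts and restarts together by $i=0,1,\dots$. A label with number $i$ has mass $(d+1)^i$, except that $r^-$ has mass $(d-1)(d+1)^i$. Let $W$ be the total mass, and let $w(\lambda)$ be the mass of the label $\lambda$ divided by $W$.

**Bundles.** Each token receives a list of *bundles*. A bundle has a positive weight and a target set of tokens, and the weights in each list sum to one.

A standard token has one bundle of weight $w(\lambda)$ for each label $\lambda$, with the following targets.

| Label | Target from $v\in V$ | Target from $\kappa$ |
|---|---|---|
| $r^+$ | $\{f_r(v)\}$, or $\{\circ\}$ if undefined | $\{\kappa,\chi\}$ |
| $r^-$ | $\{\circ\}$ | $\{\circ\}$ |
| $(v_1,v_2)$ | $\{v_1\}$ if $v=v_1$; $\{\bot\}$ if $v=v_2$; otherwise $\{\circ\}$ | $\{\circ\}$ |
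| $\tau^*$ | $B_\tau\cup\{\circ\}$ | $B_\tau\cup\{\circ\}$ |

The remaining tokens are treated as follows.

- The token $\chi$ has the same test and restart bundles as $\kappa$. For each request $r$, it has $d$ bundles of weight $w(r^+)$, with targets $\{v_{r,1}\},\dots,\{v_{r,d}\}$.
- The token $\bot$ has one bundle with target $B_\tau$ for each $\tau\neq\chi$. Their weights $y(\tau)$ are any positive multiples of $1/(W+1)$ that sum to one.
- For $\circ$, form a coupling $\gamma(\lambda,\tau)$ of $w$ and $y$ by putting $1/(W+1)$ on each $(\tau^*,\tau)$ and matching the remaining masses greedily. Its support has size at most $2|T|$ plus the number of labels. Each point of the support gives a bundle of weight $\gamma(\lambda,\tau)$, with target $B_\tau$ if $\lambda=\tau^*$, and $\{\circ\}$ otherwise.

All weights are multiples of $1/(W(W+1))$. The targets of each token cover $T$, and one of them contains $\{\kappa,\chi\}$.

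**States.** The states are copies of tokens. The number of copies of $\tau$ is twice the largest number of targets containing $\tau$ in any one list. The total $n$ is polynomial in the size of the game. Under the hypothesis of item 3, $\circ$ has $O(|V|)$ copies and every other token has $O(1)$, which proves that item.

For each state $a$, partition $S$ into *cells*, one for each bundle of its token. A cell contains at least two copies of each token in the bundle's target, and no copies of other tokens. The numbers of copies were chosen to make this possible.

Identify $S$ with $\{1,\dots,n\}$. Put $\theta_a(b)=2^b$, except at the least element of each cell, where $\theta_a$ is chosen to make the sum over that cell zero. Write $\theta_a(A)=\sum_{b\in A}\theta_a(b)$. Then $|\theta_a(A)|<2^{n+1}$. By uniqueness of binary expansions, $\theta_a(A)=0$ exactly when $A$ is a union of cells of $a$.

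Let $D=n!\,W(W+1)$ and $\beta=2^{n+2}$. For $b$ in a cell $Q$ of $a$ whose bundle has weight $\omega$, set

$$
P(a,b)=\frac{\omega}{|Q|}+\frac{\theta_a(b)}{D\beta^{a}} .
$$

The first term is a positive multiple of $1/D$, and the second is smaller than $1/D$ in absolute value. So $P$ is strictly positive, $P(a,Q)=\omega$, and all entries have polynomially many bits.

The perturbation ensures that cells cannot be split:

$$
a\ne a',\quad P(a,A)=P(a',A')\quad\Longrightarrow\quad A\text{ is a union of cells of }a. \tag{4}
$$

Indeed, the equality says that $\theta_a(A)\beta^{-a}-\theta_{a'}(A')\beta^{-a'}$ is an integer. Multiplying by $\beta^{\max(a,a')}$ shows that the $\theta$ with the larger index is divisible by $\beta$, and hence is zero. The other must then vanish too. In particular, the rows of $P$ are distinct, and in a move at a set with two or more states, each $\varphi_a$ is constant on cells.

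**No lumping.** Suppose that a strongly lumpable partition has two states in one block. By (4), every block is a union of cells, and so has at least two states. Then (4) applies to every state, and every cell of every state lies within a block.

The cells of a copy of $\bot$ put all copies of the tokens in $B_\tau$ in one block, for each $\tau$. The restart cells of a copy of $\kappa$ join each of these blocks to the block of $\circ$. Hence there is only one block.

**Proof of item 1.** Given $\mathcal W$, call the following sets of tokens *safe*:

- (a) $A\cup\{\kappa,\chi,\circ\}$, with $A\in\mathcal W$;
- (b) $A\cup\{\circ\}$, with $A\subseteq V$ inert;
- (c) $\{\bot,\circ\}$.

These are the states of a controller. The set $K(u)$ consists of all copies of the tokens in $u$.

In cases (a) and (b), the outcomes are the labels, with law $w$. Copies of standard tokens send each cell to its label, and copies of $\circ$ send the cell $(\lambda,\tau)$ to $\lambda$. Copies of $\chi$ send test and restart cells to their labels. For a request $r$, they send to $r^+$ one cell $j$ for which $f_r(A)\cup\{v_{r,j}\}\in\mathcal W$, using the same $j$ for all copies. They send the other $d-1$ cells to $r^-$.

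In case (c), the outcomes are the tokens $\tau\ne\chi$, with law $y$. Copies of $\bot$ send the cell of $B_\tau$ to $\tau$, and copies of $\circ$ send $(\lambda,\tau)$ to $\tau$.

In every case, the tokens reached under an outcome lie in a safe set, which we take as the next state:

- The outcome $r^+$ preserves case (a) by the choice of $j$, and preserves case (b) by inertness.
- The outcome $r^-$ reaches only $\circ$ and entries of one list.
- A test reaches a subset of $\{v_1,\circ\}$ or of $\{\bot,\circ\}$, because $A$ is conflict-free.
- The outcomes $\tau^*$ and $\tau$ reach a subset of $B_\tau\cup\{\circ\}$.

Here we use that singletons are inert and that $\emptyset\in\mathcal W$.

Only one safe set contains $\bot$, so the path of length zero at a copy of $\bot$ is synchronising. Every move is informative. Every move is also lossy at all its states, since cells have at least two elements. Lemma 2 gives the required level.

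**Proof of item 2.** First, no member of $\mathcal K_Z$ contains copies of both $\bot$ and a standard token. By (4), an outcome probability at such a set is a multiple of both $1/W$ and $1/(W+1)$, and so equals $1$. Since $P$ is strictly positive, the only successor is $S$, which is again such a set. Connectedness would force $\mathcal K_Z=\{S\}$ with no informative move, contradicting Proposition 1.

Let $\mathcal W$ consist of those $A\subseteq V$ for which some member of $\mathcal K_Z$ contains a copy of every token in $A\cup\{\kappa,\chi\}$. This family is downward closed and has at most $|\mathcal K_Z|$ maximal members. It is non-empty: some member has two states, a move there keeps cells whole, and one cell contains copies of both $\kappa$ and $\chi$.

Let $K$ witness $A\in\mathcal W$, and take a move of $\mathcal K_Z$ at $K$. For an outcome $z$, write the integer $Wq(z)$ in base $d+1$. The digits $0,1,d-1,d$ are distinct, so this expansion determines which labels a copy of a standard token sends to $z$. All such copies in $K$ therefore send each label to the same outcome.

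If $A$ contained a conflict $(v_1,v_2)$, the outcome of its test would have a successor containing copies of $v_1$ and $\bot$. This is excluded, so $A$ is conflict-free.

Given a request $r$, let $z$ be the outcome of $r^+$. The corresponding digit of $Wq(z)$ is non-zero. For a copy of $\chi$, this digit counts how many of its $d$ cells for $r$ are sent to $z$, since no carries occur. Hence $K_z$ contains a copy of some $v_{r,j}$. It also contains copies of $\kappa$, of $\chi$, and of every token in $f_r(A)$. Thus $f_r(A)\cup\{v_{r,j}\}\in\mathcal W$, and $\mathcal W$ is winning. ∎

We apply this to the existential $k$-pebble game on two directed graphs $G$ and $G'$. In each round, Spoiler places or moves one of $k$ pebbles on $G$, and Duplicator places its partner on $G'$. Duplicator wins if the pebbled pairs form a partial homomorphism forever. Deciding the winner is EXPTIME-complete when $k$, written in unary, is part of the input. This is due to Kolaitis and Panttaja [18]; see Ref. [19, Lemma 5] for directed graphs.

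**Theorem 3.** *Deciding whether an irreducible, aperiodic chain, with rational transition probabilities written in binary, has an emergent level is EXPTIME-complete. Moreover, there are a constant $c>0$ and chains with arbitrarily many states $n$ that have emergent levels, each of which has at least $2^{cn}$ causal states. Both statements hold within the class of strictly positive chains with distinct rows and no non-trivial strongly lumpable partition.*

*Proof.* Membership in EXPTIME is Theorem 2.

For hardness, let $V$ consist of the triples $(i,x,x')$ such that $1\le i\le k$ and $\{x\mapsto x'\}$ is a partial homomorphism from $G$ to $G'$. Two triples conflict if they have different pebble indices and their two pairs do not form a partial homomorphism.

There is one request for each $(i,x)$. Its partial map erases the triples with index $i$ and fixes all others. Its list consists of the triples $(i,x,x')\in V$, padded by repetition to a common length $d\ge3$. Each list is inert, because its entries share an index. If some list is empty, Spoiler wins at once, and we output a fixed two-state chain from Section IV B.

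A set with at most one triple of each index is a position of the pebble game. Since the edge relation is binary, the set is conflict-free exactly when the position is a partial homomorphism. A winning family thus gives Duplicator a winning strategy from the empty position. Conversely, if she wins, her winning positions form a winning family. Proposition 2 completes the reduction.

For the bound on causal states, take $V=\{1,\dots,k\}\times\{0,1\}$, with the single conflict $\{(k,0),(k,1)\}$. There are two requests $r\in\{0,1\}$. Both map $(i,x)$ to $(i+1,x)$ for $i<k$, and are undefined for $i=k$. The list of $r$ is $(1,r)$, repeated three times.

The sets with at most one element in each position form a winning family, so the resulting chain has an emergent level. On the other hand, applying $k$ requests to $\emptyset$ shows that every winning family contains all $2^k$ sets

$$
\{(1,x_1),\dots,(k,x_k)\}.
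$$

No member can contain two of these sets. If it did, it would contain both $(i,0)$ and $(i,1)$ for some $i$, and $k-i$ further requests would produce the conflict. Every winning family therefore has at least $2^k$ maximal members.

By Propositions 1 and 2, every emergent level has at least $2^k$ causal states, while $k\le n=O(k)$. ∎

## References

[1] F. E. Rosas, B. C. Geiger, A. I. Luppi, A. K. Seth, D. Polani, M. Gastpar, and P. A. M. Mediano, "Software in the natural world: A computational approach to hierarchical emergence," arXiv:2402.09090, 2024.

[2] L. Barnett and A. K. Seth, "Dynamical independence: Discovering emergent macroscopic processes in complex dynamical systems," *Phys. Rev. E*, vol. 108, 014304, 2023.

[3] O. Pfante, N. Bertschinger, E. Olbrich, N. Ay, and J. Jost, "Comparison between different methods of level identification," *Adv. Complex Syst.*, vol. 17, 1450007, 2014.

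[4] J. G. Kemeny and J. L. Snell, *Finite Markov Chains*. Springer, 1976.

[5] C. R. Shalizi and J. P. Crutchfield, "Computational mechanics: Pattern and prediction, structure and simplicity," *J. Stat. Phys.*, vol. 104, pp. 817–879, 2001.

[6] Ya. G. Sinai, "On a weak isomorphism of transformations with invariant measure," *Mat. Sb.*, vol. 63, pp. 23–42, 1964.

[7] B. C. Geiger and C. Temmel, "Lumpings of Markov chains, entropy rate preservation, and higher-order lumpability," *J. Appl. Probab.*, vol. 51, pp. 1114–1132, 2014.

[8] S. Derisavi, H. Hermanns, and W. H. Sanders, "Optimal state-space lumping in Markov chains," *Inf. Process. Lett.*, vol. 87, pp. 309–315, 2003.

[9] P. Lanthier and T. de la Rue, "Classification of backward filtrations and factor filtrations: Examples from cellular automata," arXiv:2103.04610, 2021.

[10] J. Ashley, B. Marcus, and S. Tuncel, "The classification of one-sided Markov chains," *Ergodic Theory Dynam. Systems*, vol. 17, pp. 269–295, 1997.

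[11] B.-Z. Rubshtein, "On a class of one-sided Markov shifts," arXiv:math/0406059, 2004.

[12] J. Hartmanis and R. E. Stearns, *Algebraic Structure Theory of Sequential Machines*. Prentice-Hall, 1966.

[13] J. H. Reif, "The complexity of two-player games of incomplete information," *J. Comput. Syst. Sci.*, vol. 29, pp. 274–301, 1984.

[14] L. de Alfaro, *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

[15] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[16] R. L. Adler, L. W. Goodwyn, and B. Weiss, "Equivalence of topological Markov shifts," *Israel J. Math.*, vol. 27, pp. 49–63, 1977.

[17] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Structures Algorithms*, vol. 9, pp. 223–252, 1996.

[18] P. G. Kolaitis and J. Panttaja, "On the complexity of existential pebble games," in *Computer Science Logic*, LNCS 2803, pp. 314–329, 2003.

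[19] C. Berkholz, "Lower bounds for existential pebble games and $k$-consistency tests," *Log. Methods Comput. Sci.*, vol. 9, no. 4, 2013. arXiv:1205.0679.
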